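# Random Transitions Destroy the Polynomial Rate of Stochastic-Power-UCT on Deep Discounted Synthetic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic-Power-UCT is a Monte-Carlo Tree Search algorithm that combines power mean backups with a polynomial exploration bonus. At a fixed depth, its root estimate converges at rate $\mathcal O(n^{-1/2})$ in the number $n$ of simulations, whether or not transitions are random. We ask what rate holds on a typical problem when the depth is not fixed, so that the target is the true optimal value. We answer this for a discounted, infinitely deep version of the Synthetic Tree benchmark, with independent uniform mean rewards on the edges.

With deterministic transitions and no depth limit, the error decays polynomially on almost every tree. With random transitions it does not. Suppose the depth limit is absent or grows faster than $(\log\log n)^2$. Then, for the standard bonus and almost every tree, the bias, the mean absolute error and the loss of the replanning policy all equal
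$$\exp\big(-(c_\star+o(1))(\log_2\log n)^2\big).$$
We determine $c_\star$ exactly. It depends on the discount and the transition probabilities, but not on the finite order of the power mean, the exploration constant or the playouts.

## 1 Introduction

Monte-Carlo Tree Search (MCTS) plans by running a bandit algorithm at every node of a search tree (Kocsis and Szepesvári, 2006). Shah et al. (2022) obtained an $\mathcal O(n^{-1/2})$ guarantee by using a polynomial bonus. Dam et al. (2024) introduced Stochastic-Power-UCT, which adds power mean backups, and gave the same rate for stochastic Markov decision processes (MDPs). They tested it on the Synthetic Tree, a tree with random edge values in which actions sometimes slip. Tran et al. (2026) extended the guarantee to search graphs and to every finite power.

These $n^{-1/2}$ bounds concern a value truncated at a fixed depth $H$. To approach the optimal value with imperfect playouts, $H$ must grow, and the hidden constants then matter. Tran et al. (2026) give a growing-horizon bound for a graph variant, but it is conditional on the growth of those constants.

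It is known that the constants can be very large. Coquelin and Munos (2007) and Orseau and Munos (2024) constructed deterministic chains on which polynomial UCT needs doubly exponentially many simulations in the depth. These chains are designed against the algorithm, and they leave open what happens on an ordinary instance.

We therefore ask: *how fast does Stochastic-Power-UCT converge on almost every Synthetic Tree, and does the slip matter?* We work with a discounted, infinitely deep version of the benchmark and make three contributions.

1. For random transitions and depth limits $H_n\gg(\log\log n)^2$, we find the almost sure rate, including the leading constant in the exponent (Theorem 1). It is slower than every power of $n$.
2. Under the same assumptions, we show that this rate also governs the policy that replans at every step (Theorem 1).
3. For deterministic transitions and depth limits of at least $2\lceil\log_2n\rceil$, we show that the rate is almost surely polynomial, even with noisy rewards (Theorem 2).

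The idea is as follows. At a state with two nearly tied actions, a small underestimate can starve the better action, which squares the time for which the error survives. A chain of $k$ suitable near-ties occurs with probability $e^{-\Theta(k^2)}$ and can mislead the search for about $\exp(2^k)$ simulations. A deterministic optimal path is too thin to meet such chains early. A stochastic optimal policy reaches exponentially many states, and so meets one within depth $\mathcal O(k^2)$.

The squaring mechanism is that of Coquelin and Munos (2007). Starving an arm through unlucky first samples goes back to Audibert et al. (2009). The tilting used to count states is standard for branching random walks (Biggins, 1977). Our work is to show that the chains occur in almost every instance, that they mislead the algorithm whatever the playouts, and that nothing else causes a larger error.

## 2 Setting

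**Markov Decision Process.** Fix integers $K,M\ge2$ and a discount $\gamma\in(0,1)$, and let $B=1/(1-\gamma)$. States are finite words over $[M]$, with root $\varnothing$. Action $a\in[K]$ moves state $x$ to its child $xb$ with probability $P(b|a)$.

The rows of $P$ are pairwise distinct rearrangements of one probability vector $\rho_1\ge\dots\ge\rho_M$. Write $\rho=\rho_1$, let $\rho_*$ be the least positive entry, and choose labels so that $P(1|1)=\rho$. Transitions are *random* if $\rho<1$ and *deterministic* if $\rho=1$.

**Synthetic Tree.** An instance is a family $U=(U_y)_{y\neq\varnothing}$ of independent uniform variables on $[0,1]$. Entering state $y$ gives a reward in $[0,1]$ with mean $U_y$. Two examples of $P$ are of interest.

- *Slipping actions.* Here $M=K$. The intended child is reached with probability $\rho>1/K$, and the other children are equally likely. These are the dynamics of Dam et al. (2024), who take $\rho=0.8$.
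- *Disjoint successors.* The rows have disjoint supports. Each reachable state then has a single history, so merging transpositions would change nothing.

The experiments of Dam et al. (2024) use finite undiscounted trees with Gaussian rewards at the leaves. We use discounting and bounded rewards, as in their theory, and place the rewards on the edges.

**Formalization.** The optimal values satisfy
$$W(y)=U_y+\gamma V(y),\qquad Q(x,a)=\sum_bP(b|a)W(xb),\qquad V(x)=\max_aQ(x,a).$$
Almost surely every state has a unique optimal action $a^\star(x)$ (Lemma 7). Let $\Delta(x)$ be its gap to the second best action.

For a descendant $y$ of $x$, the *weight* $w(x,y)$ is the product of $\gamma P(b|a^\star(x'))$ over the edges $x'\to x'b$ from $x$ to $y$. We write $w(y)=w(\varnothing,y)$. For $r>0$,
$$\sum_{|y|=\ell}w(y)^r=\Lambda(r)^\ell,\qquad \Lambda(r)=\sum_b(\gamma\rho_b)^r .$$
If $\rho<1$, let $s\in(0,1)$ be the unique solution of $\Lambda(s)=1$. If $\rho=1$, put $s=0$.

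## 3 Stochastic Power-UCT

Search nodes are histories. A node $z$ lies *over* its current state $x$, and its child $zab$ lies over $xb$. Let $\widehat V_t(z)$ be the value that $z$ returns at its $t$-th visit, and let $T_a$ count the selections of $a$ at $z$.

Fix $p\in[1,\infty)$, $C>0$ and $0<\mu<\nu\le1$, and put $\kappa=\nu/\mu$. The choice recommended by Dam et al. (2024) is $\mu=1/4$, $\nu=1/2$, so that $\kappa=2$. At each node, untried actions are selected first. After that, the algorithm selects a maximizer of
$$\widehat Q_{T_a}(z,a)+C\Big(\sum_{a'}T_{a'}\Big)^{\mu}T_a^{-\nu}.$$
Suppose the first $T$ selections of $a$ gave rewards $X_1,\dots,X_T$ and led $J_b$ times to child $b$. The estimates are
$$\widehat Q_T(z,a)=\frac1T\sum_{i\le T}X_i+\frac\gamma T\sum_b\sum_{j\le J_b}\widehat V_j(zab),\qquad \widehat V_t(z)=\Big(\sum_a\pi_a\widehat Q_{T_a}(z,a)^p\Big)^{1/p},\tag{1}$$
where $\pi_a=T_a/\sum_{a'}T_{a'}$.

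Nodes at the depth limit $H\le\infty$ return playout values. At any other node, the first visit may also return a playout value without selecting an action. For $H=\infty$ this is required at all non-root nodes. Thus both growing trees and full-length trajectories are covered. Playout values may be arbitrary numbers in $[0,B]$, including the exact optimal values. All estimates lie in $[0,B]$, and $|\widehat Q_T-\widehat Q_{T-1}|\le B/T$.

Let $\mathbb P_U$ and $\mathbb E_U$ refer to the run, given the instance. With $n$ simulations and depth limit $H=H_n$, write $\widehat V_n$ for the root estimate and define
$$\mathrm{bias}_n=V(\varnothing)-\mathbb E_U\widehat V_n,\qquad \mathrm{err}_n=\mathbb E_U|\widehat V_n-V(\varnothing)|.$$
The *replanning policy* runs a fresh search of this kind at each state and plays an action with the largest $\widehat Q$. Let $\mathrm{loss}_n$ be $V(\varnothing)$ minus the value of this policy at $\varnothing$.

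## 4 Theoretical analysis

We first study a single node and then the whole tree. The lemmas are proved in the supplementary material.

Fix $0<\theta\le\min\{1/4,1/p,\nu-\mu\}$ small enough that
$$\bar\gamma:=(4K)^\theta\gamma_1<1,\qquad\text{where }\gamma_1=\frac{\gamma M^\theta}{1-\theta}.$$
A condition of this form also appears in Tran et al. (2026). The letter $c$ denotes positive constants that depend only on the parameters fixed so far, unless stated otherwise.

### 4.1 One node as a non-stationary bandit

Give each pair $(z,a)$ a *tape* of i.i.d. successor–reward pairs, which the search reads in order. The tapes are independent given $U$.

Let $g(z)$ be the least $g\ge1$ with the following property. On every tape of $z$ and for every $T$, the mean reward and the successor frequencies of the first $T$ entries are within $(g/T)^{1/4}$ of their expectations. Put
$$\Gamma(z)=\sup_{z'}2^{-(|z'|-|z|)}g(z'),$$
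where $z'$ ranges over $z$ and its descendants and $|z|$ is the depth. Hoeffding's inequality gives $\mathbb P_U(g(z)>u)\le c\sum_{T>u}e^{-2\sqrt{uT}}\le ce^{-u}$ for $u\ge1$. A union bound over descendants then gives
$$\mathbb P_U(\Gamma(z)>u)\le ce^{-u}.\tag{2}$$
Also $g(z)\le\Gamma(z)$ and $\Gamma(zab)\le2\Gamma(z)$.

**Definition 1.** A function $\phi:[1,\infty)\to[0,\infty)$ is *slow* if $\phi$ is non-increasing and $t^\theta\phi(t)$ is non-decreasing.

Sums and infima of slow functions are slow. Below, bounds "for all $t$" or "for all $T$" refer to the estimates that the run actually computes.

**Lemma 1.** Let $z$ lie over $x$ with $|z|<H$, let $\phi$ be slow, and let $\sigma\in\{-1,1\}$.

(a) Let $|u_b|\le B$. If $\sigma(\widehat V_j(zab)-V(xb))\le u_b+\phi(j)$ for all estimates entering $\widehat Q_T(z,a)$, then
$$\sigma(\widehat Q_T(z,a)-Q(x,a))\le\gamma\sum_bP(b|a)u_b+\gamma_1\phi(T)+c\,(g(z)/T)^\theta .$$

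(b) After visit $t\ge2$, we have $\sum_a\pi_a\phi(T_a)\le(2K)^\theta\phi(t)$. If $v\in[0,B]$ and $\sigma(\widehat Q_{T_a}(z,a)-v)\le\phi(T_a)$ for all tried actions after visit $t\ge1$, then
$$\sigma(\widehat V_t(z)-v)\le(2K)^\theta\phi(t)+Bt^{-\theta}.$$

(c) Suppose $a$ is selected at visit $t$ with count $T\ge1$. Then every other action $a'$ has a count $T'\ge c_0T^{1/\kappa}$, where $c_0=(1+B/C)^{-1/\nu}$, and
$$\widehat Q_{T'}(z,a')\le\widehat Q_T(z,a)+Ct^\mu T^{-\nu}.$$
In particular, for large $t$, all counts are at least $ct^{1/\kappa}$ after $t$ visits.

**Lemma 2.** Let $z$ lie over $x$ with $|z|<H$. Let $0<\delta\le\min\{1,\Delta(x)\}$ and $\tau\ge\delta^{-1/\theta}$. Suppose that for all $T\ge\tau$,
$$\widehat Q_T(z,a^\star)\ge V(x)-\delta/3,\qquad \widehat Q_T(z,a)\le Q(x,a)+\delta/3\quad(a\ne a^\star).$$
If $\phi$ is slow and $V(x)-\widehat Q_T(z,a^\star)\le\phi(T)$ for all $T$, then for all $t$,
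$$V(x)-\widehat V_t(z)\le(2K)^\theta\phi(t)+c\,(\tau^\kappa/t)^\theta .$$

### 4.2 Monte-Carlo Tree Search

The upper bound uses quantities that depend only on the instance.

**Definition 2.** Put $e_0(x)=B$ and $f_k(x)=\gamma\sum_bP(b|a^\star(x))e_k(xb)$. For $k\ge1$, call $x$ *$k$-fragile* if $\Delta(x)\le2f_{k-1}(x)$. Let
$$e_k(x)=\sum_yw(x,y)f_{k-1}(y),$$
where the sum is over the first $k$-fragile states on the paths down from $x$, including $x$ itself.

Thus $e_k(x)=f_{k-1}(x)$ if $x$ is $k$-fragile, and $e_k(x)=f_k(x)$ otherwise. The weights in the sum total at most one, so $e_k\le B$. Define the slow functions
$$\chi_k(z,t)=\Gamma(z)^\theta\,t^{-\theta\kappa^{-k}}+2^{-\theta(H-|z|)}.$$

**Lemma 3.** There is a constant $A\ge1$ such that, for every $z$ over $x$ and all $k,t,T,a$,
$$\widehat V_t(z)-V(x)\le A\chi_0(z,t),\qquad \widehat Q_T(z,a)-Q(x,a)\le A\chi_0(z,T),$$
$$V(x)-\widehat V_t(z)\le e_k(x)+A^{k+1}\chi_k(z,t),\qquad V(x)-\widehat Q_T(z,a^\star)\le f_k(x)+A^{k+1}\chi_k(z,T).$$

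**Lemma 4.** For every fixed $r>s$, we have $\mathbb E\,e_k(\varnothing)^r\le(\gamma\rho)^{(1-o(1))k^2/2}$.

For the lower bound, let $\rho<1$ and fix $0<\lambda<\lambda'<\gamma\rho$. Constants $D\ge1$ and $0<\epsilon_0\le\rho_*/D$ will be chosen in Lemma 5. Put $\epsilon_i=\epsilon_0\lambda^i$.

**Definition 3.** A state $x$ is *tame* if $e_j(x)\le De^{-j^{3/2}}$ for all $j\ge0$ and the numbers $W(xb)$ differ pairwise by at least $1/D$. A *$0$-trap* is a tame state. For $i\ge1$, a state $x$ is an *$i$-trap* if:

- $a^\star(x)=1$ and $\epsilon_i\le\Delta(x)\le\lambda'\epsilon_{i-1}$;
- the child $x1$ is an $(i-1)$-trap;
- all other children of $x$ are tame.

A $k$-trap has *strength* $\epsilon_k$ at itself. If it has strength $\eta$ at $xb$, its strength at $x$ is $\min\{\Delta(x),\gamma P(b|a^\star(x))\eta\}$.

**Lemma 5.** One can choose $D$ and $\epsilon_0$ so that the following hold.

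(a) The root is a $k$-trap with probability at least $\lambda^{k^2/2+\mathcal O(k)}$.

(b) Fix $\varepsilon>0$. Almost surely, for all large $k$, there is a $k$-trap at depth $\mathcal O(k^2)$ whose strength at the root is at least $\lambda^{(1+\varepsilon)k^2/(2s)}$.

**Lemma 6.** There are constants $R,c_1>0$ and numbers $n_k$ with $\log_\kappa\log n_k=k+\mathcal O(1)$ such that the following holds for all large $k$. Start a search at $x$. Suppose a $k$-trap lies $\ell$ levels below $x$ and has strength $\eta>0$ at $x$, and that $H\ge\max\{k^2,2(k+\ell+1)\}$. Then, with $\mathbb P_U$-probability at least $c_12^{-k}$,
$$\widehat V_n\le V(x)-\eta+R^{k+\ell+1}\big(n^{-\theta}+2^{-\theta H/2}\big)\qquad\text{for all }n\le n_k .$$
If $\ell=0$, then on the same event the recommended action is suboptimal for all $n\in[n_{k-1},n_k]$.

These lemmas determine the rate.

**Theorem 1 (Random transitions).** Let $\rho<1$, and suppose $H_n/(\log\log n)^2\to\infty$, where $H_n=\infty$ is allowed. Put
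$$d=\log_\kappa\log n,\qquad c_\star=\frac{1}{2s}\log\frac1{\gamma\rho}.$$
For almost every instance, each of $\mathrm{bias}_n$, $\mathrm{err}_n$ and $\mathrm{loss}_n$ equals
$$\exp\big(-(c_\star+o(1))\,d^2\big).$$
The average of $\mathrm{err}_n$ over instances satisfies the same formula with $sc_\star$ in place of $c_\star$.

*Proof.* Call a quantity *negligible* if it is at most $e^{-Ld^2}$ for every fixed $L$ and all large $n$.

*Upper bound on the error.* Take $k=\lfloor d-3\log_\kappa d\rfloor$, so that $\kappa^{-k}\log n\ge d^3$. Let $z$ be the root of the search. By (2) and the assumption on $H_n$, the quantity $\mathbb E_U[A^{k+1}\chi_k(z,cn^{1/\kappa})]$ is negligible, uniformly in $U$. Lemma 3 therefore gives
$$\mathrm{bias}_n\le\mathrm{err}_n\le e_k(\varnothing)+\text{negligible}.$$
Lemma 4 with $r=1$ gives the upper bound on the average.

For $r\in(s,1)$, Markov's inequality and the Borel–Cantelli lemma show that almost surely $e_k(\varnothing)^r\le k^2\,\mathbb Ee_k(\varnothing)^r$ for all large $k$. Apply Lemma 4 and let $r\downarrow s$ along a sequence.

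*Upper bound on the loss.* Let $\mathcal L(x)$ be the loss of the replanning policy started at $x$. Let $\omega(x)$ be the probability that it plays a suboptimal action there. Conditioning on the first action gives, for every $b$,
$$\min\{\Delta(x),\gamma P(b|a^\star)\mathcal L(xb)\}\le\mathcal L(x)\le B\omega(x)+\gamma\sum_{b'}P(b'|a^\star)\mathcal L(xb').\tag{3}$$
Hence $\mathrm{loss}_n\le B\sum_yw(y)\omega(y)$.

By Lemmas 1(c) and 3, a wrong recommendation at $y$ implies
$$\Delta(y)\le f_k(y)+2A^{k+1}\chi_k(z,cn^{1/\kappa}).$$
So, for any fixed $L$ and large $n$, Markov's inequality gives
$$\omega(y)\le F_k(y):=\mathbf 1\{\Delta(y)\le2f_k(y)\}+e^{-Lk^2}/\Delta(y).$$
Fix $r\in(s,1)$. By Lemma 7, $\mathbb EF_k(\varnothing)^r\le c\,\mathbb Ee_k(\varnothing)+ce^{-rLk^2}$, with $c$ depending on $r$. Subadditivity and Lemma 8 give
$$\mathbb E\Big(\sum_yw(y)F_k(y)\Big)^r\le\frac{\Phi}{1-\Lambda(r)}\,\mathbb EF_k(\varnothing)^r .$$
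Take $L$ large and conclude by Lemma 4 and Borel–Cantelli, as before.

*Lower bounds.* Let $k$ be the least integer with $n_k\ge n$, so that $k=d+\mathcal O(1)$. Take the trap from Lemma 5(b), with depth $\ell=\mathcal O(d^2)$ and strength $\eta$. The last term in the bound of Lemma 6 is negligible. So is $\mathbb E_U(\widehat V_n-V(\varnothing))^+$, by Lemma 3. Hence
$$\mathrm{err}_n\ge\mathrm{bias}_n\ge c_12^{-k}\eta-\text{negligible}.$$
At the trap itself, Lemma 6 with $\ell=0$ gives $\mathcal L\ge c_12^{-k}\epsilon_k$. Iterating the left inequality in (3) gives $\mathrm{loss}_n\ge c_12^{-k}\eta$.

Now let $\varepsilon\downarrow0$ and $\lambda\uparrow\gamma\rho$ along sequences. For the average over instances, use Lemma 5(a) and Lemma 6 with $\ell=0$. ∎

**Theorem 2 (Deterministic transitions).** Let $\rho=1$ and $H_n\ge2\lceil\log_2n\rceil$, where $H_n=\infty$ is allowed. For almost every instance, $\mathrm{err}_n\le n^{-\theta+o(1)}$.

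*Proof.* Let $x_0,x_1,\dots$ be the optimal path, and let $z_i$ be the search node over $x_i$ reached by optimal actions. Lemma 8 with $r=1$ gives $\mathbb EF(x_i)\le\Phi\,\mathbb EF(\varnothing)$ for every nonnegative function $F$ of the subtree. By Lemmas 4 and 7, the event
$$\Delta(x_i)\ge\kappa^{-4k}\quad\text{and}\quad f_k(x_i)\le\kappa^{-4k}/6\qquad\text{for all }i\le\kappa^{3k}$$
fails with probability at most $c\kappa^{3k}(\kappa^{-4k}+\kappa^{4k}\mathbb Ee_k(\varnothing))$. This is summable, so the event almost surely holds for all large $k$.

Take
$$k=\lceil\tfrac12\log_\kappa\log n\rceil,\quad L=\lceil\log_2n\rceil,\quad \delta=\kappa^{-4k},\quad \tau=\exp((\log n)^{2/3}).$$
For large $n$ we have $L\le\kappa^{3k}$. By (2), with probability at least $1-1/n$, we have $\Gamma(z_i)\le(\log n)^2$ for all $i\le L$. On that event,
$$A^{k+1}\chi_k(z_i,\tau)\le(\log n)^{c}\big(e^{-\theta(\log n)^{1/6}/\kappa}+n^{-\theta}\big)\le\delta/6 .$$
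By Lemma 3, the conditions of Lemma 2 involving $\delta$ and $\tau$ hold at every $z_i$ with $i<L$.

We claim that, for a constant $A'\geq B$ and all $i\le L$,
$$V(x_i)-\widehat V_t(z_i)\le A'\big[(\tau^\kappa/t)^\theta+2^{-\theta(L-i)}\big].$$
This is trivial for $i=L$. Given the claim for $i+1$, Lemmas 1(a) and 2 give it for $i$ with the constant $\bar\gamma A'+c$. This is at most $A'$ when $A'$ is large.

The case $i=0$, $t=n$ bounds the underestimate by $n^{-\theta+o(1)}$. Lemma 3 and (2) bound the expected overestimate by $cn^{-\theta}$. ∎

**Remark 1.** For $K=2$, slip probability $0.2$ and $\gamma=0.99$, we get $s\approx0.98$ and $c_\star\approx0.12$. As the slip probability tends to zero, $s\to0$ and $c_\star\to\infty$, in line with Theorem 2.

**Remark 2.** Under Theorem 1, accuracy $\varepsilon$ takes $\exp\big(\kappa^{(1+o(1))\sqrt{\log(1/\varepsilon)/c_\star}}\big)$ simulations. The problem itself is much easier. TrailBlazer attains accuracy $\varepsilon$, at fixed confidence, with $\varepsilon^{-\max\{2,\log(KM)/\log(1/\gamma)\}-o(1)}$ simulator calls on every instance (Grill et al., 2016).

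**Remark 3.** Fix a playout policy, and suppose the bias relative to the depth-$H$ truncated value is at most $C_Hn^{-1/2}$ for all $n$ and $H$. The truncation error is at most $B\gamma^H$. Theorem 1 with $H_n=\lceil d^2\log d\rceil$ therefore forces $\log\log C_H\ge H^{1/2-o(1)}$ on almost every instance with $\rho<1$.

## 5 Conclusion

Fixed-depth guarantees give Stochastic-Power-UCT the same rate with and without random transitions. On deep discounted Synthetic Trees the two cases differ. Deterministic transitions give a polynomial rate almost surely, while any positive slip gives the rate of Theorem 1. Among the parameters of the algorithm, only the ratio $\kappa$ of the bonus exponents affects the leading term.

The results are asymptotic, and we make no claim about the budgets used in experiments. They do not cover $\gamma=1$, or searches that merge the shared successors of slipping actions. We also have not determined the best exponent in Theorem 2.

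# Supplementary Material

## A Outline

Section B gives two facts about the random tree. Section C proves the single-node lemmas. Sections D and E prove the lemmas behind the upper and lower bounds.

The *subtree of $x$* means the variables $U_y$ at strict descendants of $x$. An unsubscripted $V$ denotes $V(\varnothing)$.

## B Supporting Lemmas

**Lemma 7.** Conditionally on the subtrees of the children of $x$, we have $\mathbb P(\Delta(x)\le u)\le cu$. Moreover, $V$ has a density bounded by $K/\rho$, and its support is $[0,B]$.

*Proof.* Under the conditioning, $Q(x,a)-Q(x,a')$ is an affine function of the independent uniforms $U_{xb}$. Its linear part is fixed and nonzero for $a\neq a'$. A union bound over pairs proves the first claim.

Each $Q(\varnothing,a)$ has density at most $1/\rho$, which gives the density bound. Finally, if all edge values down to depth $j$ are within $u$ of $(1-\gamma)v$, then $|V-v|\le B(u+\gamma^j)$. ∎

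The next lemma says that states favoured by the optimal policy are not very different from typical states.

**Lemma 8.** There is a constant $\Phi$ such that, for all $r>0$, $\ell\geq0$ and every nonnegative function $F(y)$ of the subtree of $y$,
$$\mathbb E\sum_{|y|=\ell}w(y)^rF(y)\le\Phi\,\Lambda(r)^\ell\,\mathbb EF(\varnothing).$$

*Proof.* Let $w_v(y)$ be the weight obtained by replacing $V(y)$ with $v\in[0,B]$ and recomputing the ancestors. It is independent of the subtree of $y$. Put
$$h_\ell(v)=\Lambda(r)^{-\ell}\sum_{|y|=\ell}\mathbb Ew_v(y)^r .$$
The left side of the lemma equals $\Lambda(r)^\ell\,\mathbb E[h_\ell(V)F(\varnothing)]$. Taking $F=1$ shows that $\mathbb Eh_\ell(V)=1$. It suffices to bound $h_\ell$ uniformly.

Increasing $v$ weakly increases $W(xb)$ on each edge $x\to xb$ leading to $y$, and leaves the siblings unchanged. If $a$ is optimal before a strict increase and $a'$ is optimal after it, adding the two optimality inequalities gives $P(b|a')\ge P(b|a)$. Ties have probability zero for each fixed $v$. So $h_\ell$ is non-decreasing. With $u=1/(2M^2)$, it follows that
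$$h_\ell(B-u)\le\Phi_0:=1/\mathbb P(V\ge B-u)<\infty .$$

For $y=xb$, let $V'$ be the recomputed value of $x$. Then $w_v(y)^r\le\Lambda(r)\,w_{V'}(x)^r$. The variable $V'$ depends only on the subtree of $x$, and $V'\le B-1+\max_{b'}U_{xb'}$. Thus $\mathbb P(V'>B-u)\le Mu$, and
$$h_{\ell+1}(v)\le M(\Phi_0+Mu\sup h_\ell)=M\Phi_0+\tfrac12\sup h_\ell .$$
Since $h_0=1$, we may take $\Phi=2M\Phi_0$. ∎

## C One node as a non-stationary bandit

**Proof of Lemma 1.** (a) For $j\le T$, slowness gives $\phi(j)\le(T/j)^\theta\phi(T)$. Hence
$$\frac\gamma T\sum_b\sum_{j\le J_b}\phi(j)\le\frac{\gamma\phi(T)}{1-\theta}\sum_b(J_b/T)^{1-\theta}\le\gamma_1\phi(T).$$
The mean reward and the frequencies $J_b/T$ deviate from their expectations by at most $\min\{1,(g(z)/T)^{1/4}\}\le(g(z)/T)^\theta$. Substitute these bounds in (1).

(b) For $t\ge2$ we have $\sum_aT_a\ge t/2$, so $t/T_a\le2/\pi_a$. Since $\theta p\le1$,
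$$\sum_a\pi_a\phi(T_a)\le\Big(\sum_a\pi_a\phi(T_a)^p\Big)^{1/p}\le2^\theta\phi(t)\Big(\sum_a\pi_a^{1-\theta p}\Big)^{1/p}\le(2K)^\theta\phi(t).$$
For $\sigma=1$, apply Minkowski's inequality. For $\sigma=-1$, use $\widehat V_t\ge\sum_a\pi_a\widehat Q_{T_a}$. The term $Bt^{-\theta}$ covers $t=1$.

(c) All actions have been tried. Let $t'\in[T,t]$ be the total count at this selection. Comparing the two indices gives the stated inequality. It also gives
$$T'^{-\nu}\le(B/C)t'^{-\mu}+T^{-\nu}\le(1+B/C)T^{-\mu}.$$
For the final assertion, consider the last selection of the most selected action. ∎

**Proof of Lemma 2.** We may assume $t\ge\max\{2,\tau^\kappa\}$, since otherwise the bound is trivial.

Suppose a suboptimal action is selected by visit $t$ with count $T\ge(\tau/c_0)^\kappa$. By Lemma 1(c), the optimal action then has count at least $\tau$, and so $Ct^\mu T^{-\nu}\ge\delta/3$. Consequently every suboptimal action satisfies
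$$\frac{T_a}t\le c\,\frac{\tau^\kappa}t+c\Big(\frac{\delta^{-1/(\nu-\mu)}}t\Big)^{1-1/\kappa}\le c\,(\tau^\kappa/t)^\theta .$$
The last step uses $\theta\le\nu-\mu\le1-1/\kappa$ and $\delta^{-1/\theta}\le\tau$. Now use $\widehat V_t\ge\sum_a\pi_a\widehat Q_{T_a}$ and Lemma 1(b). ∎

## D Upper bound

**Proof of Lemma 3.** Every estimate is a function of estimates computed earlier. We may therefore use induction in the order of computation, even when $H=\infty$. The bounds on $\widehat V_t$ are trivial for $t=1$ and at depth $H$, provided $A\ge B$. Note that $\chi_k(zab,t)\le2^\theta\chi_k(z,t)$.

*Overestimates.* Suppose the children satisfy the first bound with a constant $A_0$. Lemma 1(a) bounds the overestimate of $\widehat Q_T$ by $(2^\theta\gamma_1A_0+c)\chi_0(z,T)$. Lemma 1(b), with $v=V(x)$, bounds that of $\widehat V_t$ by $(\bar\gamma A_0+c)\chi_0(z,t)$. Both constants are at most $A_0$ when $A_0$ is large. From now on, $A_0$ is absorbed into $c$.

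*Underestimates.* We use an outer induction on $k$. If the children satisfy the bound on $\widehat V$ at level $k$, Lemma 1(a) gives
$$V(x)-\widehat Q_T(z,a^\star)\le f_k(x)+(2^\theta\gamma_1A^{k+1}+c)\chi_k(z,T).\tag{4}$$
This implies the bound on $\widehat Q$ at level $k$ when $A$ is large. The bound on $\widehat V$ at level $0$ is trivial, so let $k\ge1$ and fix a visit $t\geq2$.

Let $a\ne a^\star$ have count $T\ge2$. At its last selection, the optimal action had count $T'\ge c_0(T-1)^{1/\kappa}$. Hence $\chi_{k-1}(z,T')\le c\chi_k(z,T)$. Combining Lemma 1(c), the bound at level $k-1$ and $|\widehat Q_T-\widehat Q_{T-1}|\le B/T$ gives
$$V(x)-\widehat Q_T(z,a)\le f_{k-1}(x)+S_a,\qquad S_a=cA^k\chi_k(z,T)+ct^\mu T^{-\nu}.$$
After enlarging $c$, this also holds for $T=1$. Enlarging $c$ once more, the overestimate bound gives $\Delta(x)\le f_{k-1}(x)+2S_a$.

If $x$ is $k$-fragile, then $f_{k-1}(x)=e_k(x)$. Otherwise $\Delta(x)>2f_{k-1}(x)$, which forces $f_{k-1}(x)<2S_a$. In both cases,
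$$V(x)-\widehat Q_T(z,a)\le e_k(x)+3S_a .$$

For $a^\star$, use the bound at level $k-1$ if $x$ is $k$-fragile, and use (4) otherwise. It follows that every tried action satisfies
$$V(x)-\widehat Q_{T_a}(z,a)\le e_k(x)+(2^\theta\gamma_1A^{k+1}+cA^k)\chi_k(z,T_a)+ct^\mu T_a^{-\nu}.$$
Average this with the weights $\pi_a$. Lemma 1(b) and $\sum_a\pi_aT_a^{-\nu}\le(2K)^\nu t^{-\nu}$ give
$$V(x)-\widehat V_t(z)\le e_k(x)+(\bar\gamma A^{k+1}+cA^k)\chi_k(z,t).$$
The constant $c$ does not depend on $k$ or $A$, so taking $A\ge c/(1-\bar\gamma)$ completes the induction. ∎

**Proof of Lemma 4.** Write $m_k(r)=\mathbb Ee_k(\varnothing)^r$, and fix $r_0\in(s,1]$. Constants may depend on $r_0$, but are uniform over $r\ge r_0$.

Apply subadditivity to Definition 2 if $r\le1$, and Jensen's inequality if $r\ge1$. This gives
$$e_k(\varnothing)^r\le\sum_yw(y)^{\min\{r,1\}}f_{k-1}(y)^r\,\mathbf 1\{y\text{ is }k\text{-fragile}\}.$$
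Put $\bar f=\gamma\max_a\sum_bP(b|a)e_{k-1}(b)$. This is at least $f_{k-1}(\varnothing)$ and depends only on the subtrees of the root's children. Since $\Lambda(r_0)<1$, Lemmas 8 and 7 give
$$m_k(r)\le c\,\mathbb E[\bar f^{\,r}\mathbf 1\{\Delta(\varnothing)\le2\bar f\}]\le c\,\mathbb E\bar f^{\,r+1}.\tag{5}$$

Let $Y_1\ge Y_2$ be the two largest of the i.i.d. variables $e_{k-1}(b)$. Since $\bar f\le\gamma Y_1$, inequality (5) implies $m_k(r)\le c\gamma^{r+1}m_{k-1}(r+1)$. Iterating gives the preliminary bound
$$m_k(1)\le c^kB^{k+1}\gamma^{k^2/2}.\tag{6}$$

To replace $\gamma$ by $\gamma\rho$, fix $\varepsilon>0$ with $\zeta:=\gamma(\rho+\varepsilon)<1$. If $Y_2\le\varepsilon Y_1$, then $\bar f\le\zeta Y_1$. Otherwise $\bar f^{\,r+1}\le\varepsilon^{-1}Y_1^rY_2$. By independence, with $c$ now also depending on $\varepsilon$,
$$m_k(r)\le c\big[\zeta^{r+1}m_{k-1}(r+1)+m_{k-1}(1)\,m_{k-1}(r)\big].\tag{7}$$

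Let $k_0=\lceil k^{2/3}\rceil$. For large $k$, inequality (6) gives $m_j(1)\le\zeta^k$ whenever $k_0\le j\le k$. Iterate (7) from level $k$ down to level $k_0$, and use $e_{k_0}\le B$. This produces at most $2^k$ terms. A term that uses the first summand $i$ times is at most
$$c^kB^{r+k}\,\zeta^{1+2+\dots+i}\,\zeta^{k(k-k_0-i)}\le c^kB^{r+k}\zeta^{(k-k_0)^2/2}.$$
Since $\varepsilon$ is arbitrary, the lemma follows. ∎

## E Lower bound

**Proof of Lemma 5.** By Lemma 7, we can choose $\delta\in(0,1/2)$ such that $I=[\delta,B-\delta]$ satisfies $\Phi\,\mathbb P(V\notin I)\le1/(40M^2)$. Put
$$\delta'=(1-\gamma)\delta/2,\qquad I_v=I\cap[v-\delta',v+\delta'].$$
Because $V$ has full support, $\inf_{v\in I}\mathbb P(V\in I_v)>0$. By Lemma 4 and a union bound, the probability of being tame tends to one as $D\to\infty$. So we can fix $D$ with
$$\inf_{v\in I}\mathbb P(V\in I_v,\ \varnothing\text{ is tame})>0 .$$
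Constants in this proof may depend on $\delta,D,\lambda,\lambda'$.

*Step 1: one near-tie.* We claim that there is $\epsilon_*>0$ such that, for almost every $v\in I$ and every interval $J\subset(0,\epsilon_*]$,
$$\mathbb P\big(a^\star(\varnothing)=1,\ \Delta(\varnothing)\in J,\ \text{all children are tame with values in }I\ \big|\ V=v\big)\ge c|J|.\tag{8}$$

Let $P_a$ be row $a$ of $P$. Write the vector $(W(b))_b$ as $v\mathbf 1+\xi$ with $\langle P_1,\xi\rangle=0$. This is a fixed linear change of coordinates. Action $1$ is optimal exactly on the cone
$$\mathcal C=\{\xi\in P_1^\perp:\ \langle P_a,\xi\rangle\le0\text{ for all }a\}.$$
On this cone, $V=v$ and $\Delta=\min_{a\ne1}(-\langle P_a,\xi\rangle)$.

The rows are distinct and have the same Euclidean norm. By Cauchy–Schwarz, $\xi_0=P_1-\|P_1\|^2\mathbf 1$ satisfies $\langle P_a,\xi_0\rangle<0$ for all $a\ne1$. So $\mathcal C$ has nonempty interior in $P_1^\perp$ and does not contain $-\xi_0$. It therefore has a facet.

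Near a relative interior point of that facet, $\Delta$ is a positive multiple of the distance to the facet. By scaling, we may take this point inside $(-\delta',\delta')^M$. Hence, for small $\epsilon_*$, the set of $\xi\in\mathcal C\cap[-\delta',\delta']^M$ with $\Delta\in J$ has $(M-1)$-dimensional measure at least $c|J|$.

With probability at least $c$, all children are tame and have values in $I_v$. Given any such subtrees, the vector $(W(b))_b$ has density one on $v\mathbf 1+[-\delta',\delta']^M$. Indeed, at those points
$$U_b=W(b)-\gamma V(b)\in[(1-\gamma)v-2\delta',(1-\gamma)v+2\delta']\subset[0,1].$$
So the joint density of $V$ and the event in (8) is at least $c|J|$ at $v$. Dividing by the density of $V$, which is at most $K/\rho$, proves (8).

*Step 2: a chain of near-ties.* Set $\epsilon_0=\min\{\epsilon_*,\rho_*/D\}$. Apply (8) with $J=[\epsilon_i,\lambda'\epsilon_{i-1}]$, whose length is $(\lambda'-\lambda)\epsilon_0\lambda^{i-1}$.

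For $i\ge2$, drop the requirement that child $1$ be tame. The remaining event and $V$ depend on that child's subtree only through its value. Induction on $i$ therefore gives
$$\mathbb P(\varnothing\text{ is a }k\text{-trap}\mid V=v)\ge q_k:=c^k\lambda^{k^2/2}\qquad\text{for almost every }v\in I.\tag{9}$$
This proves (a).

*Step 3: finding a trap.* For every instance, $w(y)^s$ is a probability distribution on each level. Under it, $-\log w(y)$ is a sum of $|y|$ bounded i.i.d. variables. Their law does not depend on the instance, and their mean is some $h>0$.

Fix $\beta\in(0,1)$. Let $\ell$ be the least integer with $e^{s\ell h(1-\beta)}\ge k/q_k$, so that $\ell=\Theta(k^2)$. Call a state $y$ of depth $\ell$ a *candidate* if:

- $e^{-\ell h(1+\beta)}\le w(y)\le e^{-\ell h(1-\beta)}$;
- $V(y)\in I$;
- every strict ancestor of $y$ has gap at least $\ell^{-2}$.

By the law of large numbers and Lemmas 7 and 8, the expected $w^s$-mass of non-candidates is at most
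$$o(1)+\Phi\,\mathbb P(V\notin I)+c/\ell\le1/(20M^2)$$
for large $k$. So, with probability at least $1-1/(10M^2)$, the candidates have mass at least $1/2$. In that case there are at least $k/(2q_k)$ of them.

Condition on the edge values down to depth $\ell$ and on the values $V(y)$ at that depth. This determines the candidates. Their subtrees remain independent, each conditioned only on its own value. If there are at least $k/(2q_k)$ candidates, then by (9) one of them is a $k$-trap, except with probability $e^{-k/2}$. Such a trap has strength at least
$$\eta_0=e^{-\ell h(1+\beta)}\min\{\epsilon_k,\ell^{-2}\}$$
at the root.

*Step 4: making the failure probability summable.* Let $p_j$ be the probability that no $k$-trap within depth $\ell+j$ has strength at least $(\gamma\rho_*)^j\eta_0$ at the root. Step 3 gives $p_0\le1/(4M^2)$ for large $k$.

The optimal action has at least two possible successors. So the root succeeds at stage $j+1$ whenever $\Delta(\varnothing)\ge\eta_0$ and at most one child fails at stage $j$. The subtrees of the children are independent, which gives
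$$p_{j+1}\le M^2p_j^2+c\eta_0 .$$
For large $k$, induction gives $p_j\le1/(4M^2)$, and hence $p_{j+1}\le p_j/4+c\eta_0$. Thus $p_k\le4^{-k}+2c\eta_0$, which is summable in $k$. Moreover,
$$\log\frac1{(\gamma\rho_*)^k\eta_0}=\frac{1+\beta}{1-\beta}\,\frac{k^2}{2s}\log\frac1\lambda+\mathcal O(k).$$
Choosing $\beta$ small and applying Borel–Cantelli proves (b). ∎

**Proof of Lemma 6.** Label the path from $x$ to the bottom of the trap as $x_{k+\ell},\dots,x_0$. Thus $x_{k+\ell}=x$, and $x_i$ is an $i$-trap for $i\le k$. For $i>k$, redefine $\epsilon_i$ as the strength of the trap $x_k$ at $x_i$. Let $z_i$ be the search node over $x_i$ reached by optimal actions.

All nodes used below have depth at most $H/2$. Define the slow functions
$$\psi_0(t)=t^{-\theta}+2^{-\theta H/2},\qquad \psi(t)=\inf_{j\ge0}\Big\{e^{-j^{3/2}}+A^j\big(t^{-\theta\kappa^{-j}}+2^{-\theta H/2}\big)\Big\}\ge\psi_0(t).$$
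By Lemma 3, a node $z$ over a state $y$ satisfies
$$\widehat V_t(z)-V(y)\le A\Gamma(z)\psi_0(t),\qquad V(y)-\widehat V_t(z)\le AD\Gamma(z)\psi(t)\quad\text{if $y$ is tame}.\tag{10}$$

We choose three constants in order: a large $G$, a large multiple $R$ of $ADG$, and a large integer $i_0$. The constants $c$ below depend on none of them. For $0\le i\le k$, set
$$\log\tau_i=\kappa^{i+i_0}\Big(2-\frac1{i+1}\Big),\qquad \log n_i=\kappa^{i+i_0+3}\Big(2+\frac1{i+1}\Big),$$
$$\phi_i(t)=R^{i+1}\big[\psi(t)+(\tau_i^\kappa/t)^\theta\big].$$

Let $k\ge i_0$ and $1\le i\le k$. Take $j=\lceil(i+i_0)/2\rceil$ in the definition of $\psi$, and use $H\ge k^2$. For large $i_0$, this gives $\psi(\tau_i)\le\exp(-(i+i_0)^{4/3})$. Also,
$$\max\Big\{\frac{\tau_{i-1}^\kappa}{\tau_i},\frac{n_i}{n_{i-1}^\kappa}\Big\}\le\exp\Big(-\frac{\kappa^{i+i_0}}{i(i+1)}\Big),\qquad n_{i-1}^{1/\kappa}\ge\tau_i^\kappa .$$
By increasing $i_0$, we can therefore make
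$$\phi_{i-1}(\tau_i)/\epsilon_i,\qquad (n_i/n_{i-1}^\kappa)^\mu/\epsilon_i,\qquad \tau_i/n_{i-1}^{1/\kappa}\tag{11}$$
smaller than any prescribed constant, simultaneously for all $1\le i\le k$.

*Step 1: an ordinary search of the trap recovers early.* This step is needed because a competing action may also lead to $x_{i-1}$, through a different search node.

Call a node $z$ over $x_i$, with $i\le k$, *normal* if $\Gamma(z)\le G2^i$ and, when $i\ge1$, its child $z11$ is normal. By (2), a given node fails to be normal with probability at most $c\sum_{j\ge0}e^{-G2^j}$. We claim that normal nodes satisfy
$$V(x_i)-\widehat V_t(z)\le\phi_i(t)\qquad\text{for all }t.\tag{12}$$

For $i=0$, this follows from (10). For $i\ge1$, every child of $z$ has $\Gamma\le G2^{i+1}$. By (10) and induction, the children under action $1$ are underestimated by at most $\phi_{i-1}$, and all children are overestimated by at most $\phi_{i-1}$. Lemma 1(a) gives
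$$V(x_i)-\widehat Q_T(z,1)\le c\phi_{i-1}(T),\qquad \widehat Q_T(z,a)-Q(x_i,a)\le c\phi_{i-1}(T).$$
Note that $\tau_i^{-\theta}\le\phi_{i-1}(\tau_i)$. So (11) lets us apply Lemma 2 with $\delta=\epsilon_i$ and $\tau=\tau_i$. The underestimate is then at most $c\phi_{i-1}(t)+c(\tau_i^\kappa/t)^\theta\le\phi_i(t)$, which proves (12).

*Step 2: an unlucky event.* For each action $a$, let $b(a)$ minimize $W(x_0b)$ over the support of $P(\cdot|a)$. Consider the following conditions.

1. For each $a$, the first $\lceil n_0\rceil$ entries on the tape of $(z_0,a)$ lead to $b(a)$. For $T\le n_0$, their mean reward is at most $U_{x_0b(a)}+(G/T)^{1/4}$. All children of $z_0$ have $\Gamma\le G$.
2. For $i\ge1$, we have $g(z_i)\le G2^i$, and every child of $z_i$ other than $z_{i-1}$ has $\Gamma\le G2^i$.
3. For $1\le i\le k$ and $a\ne1$, the node $z_ia1$ is normal.

The requirements attached to different indices $i$ involve disjoint tapes. For large $G$, condition 1 has probability at least $\frac12\rho_*^{K\lceil n_0\rceil}$, which does not depend on $k$. The requirements for each $1\le i\le k$ hold with probability at least $1/2$. Those for all $i>k$ hold together with probability at least $1/2$, by (2). So the whole event has probability at least $c_12^{-k}$.

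*Step 3: the underestimate propagates.* On this event, we prove by induction on $i$ that
$$\widehat V_t(z_i)\le V(x_i)-\epsilon_i+R^{i+1}\psi_0(t)\qquad\text{for }t\le n_{\min\{i,k\}}.\tag{13}$$

Since $x_0$ is tame and each row of $P$ has at least two positive entries,
$$W(x_0b(a))\le Q(x_0,a)-\rho_*/D\le V(x_0)-\epsilon_0 .$$
By (1), (10) and condition 1, we have $\widehat Q_T(z_0,a)\le W(x_0b(a))+cG\psi_0(T)$ for $T\le n_0$. Lemma 1(b) now gives (13) for $i=0$.

Let $i\ge1$, and write $x_{i-1}=x_ib$. By induction, (10) and Lemma 1(a),
$$\widehat Q_T(z_i,a^\star)\le V(x_i)-\gamma P(b|a^\star)\epsilon_{i-1}+cR^i\psi_0(T)\qquad\text{for }T\le n_{\min\{i-1,k\}},\tag{14}$$
$$\widehat Q_T(z_i,a)\le V(x_i)-\Delta(x_i)+cR^i\psi_0(T)\qquad\text{for }a\ne a^\star\text{ and all }T.$$
Both $\gamma P(b|a^\star)\epsilon_{i-1}$ and $\Delta(x_i)$ are at least $\epsilon_i$. Hence Lemma 1(b) proves (13), provided the count of $a^\star$ stays in the range of (14). For $i>k$ this is automatic.

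For $i\le k$, let $a'$ be a second best action at $x_i$. Its children lie over tame states or are normal. By (10), (12) and Lemma 1(a),
$$\widehat Q_{T'}(z_i,a')\ge V(x_i)-\lambda'\epsilon_{i-1}-c\phi_{i-1}(T').$$
Combine this with (14) and (11). Whenever $\tau_i\le T\le n_{i-1}$ and $T'\ge\tau_i$,
$$\widehat Q_{T'}(z_i,a')-\widehat Q_T(z_i,1)\ge\tfrac12(\gamma\rho-\lambda')\epsilon_{i-1}.\tag{15}$$

Suppose action $1$ were selected with count $T=\lfloor n_{i-1}\rfloor$ at a visit $t\le n_i$. Lemma 1(c) and (11) would give $T'\ge\tau_i$. Lemma 1(c) would also bound the left side of (15) by
$$Cn_i^\mu T^{-\nu}\le2C(n_i/n_{i-1}^\kappa)^\mu .$$
By (11), this contradicts (15). So action $1$ has count at most $n_{i-1}$ through visit $n_i$, and (13) follows. The case $i=k+\ell$ is the first assertion of the lemma.

Finally, let $\ell=0$ and $n_{k-1}\le n\le n_k$. By Lemma 1(c) and (11), every root action has count at least $\tau_k$. Action $1$ has count at most $n_{k-1}$. Inequality (15) then shows that action $1$, the optimal action, is not recommended. ∎
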